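\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{Theorem*}{Theorem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Flags}{\mathcal{S}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\ax}{\mathfrak{a}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Universality of Point Cloud Networks\\ with Representations of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Field Networks can approximate every continuous equivariant function on 3D point clouds when they may use irreducible representations of unbounded order. Even for the weaker task of separating clouds of $n$ points, the best known bound on the order is quadratic in $n$. We show that the order need not grow at all. There is an absolute constant $L_0$ such that Tensor Field Networks of order $L_0+\ell_T$ are universal for targets of order $\ell_T$, for every $n$ and every accuracy. This holds on all point clouds and uses only convolutions and self-interactions. Our constant is large. If pointwise tensor products and scalar nonlinearities are also allowed, we show that order $\max(2,\ell_T)$ and depth $O(\log n+\ell_T)$ suffice.
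\end{abstract}

\section{Introduction}
Networks for 3D point clouds are often built to commute with translations, rotations and relabelings of the points. A standard way to do this is to let the features take values in the irreducible representations $W_\ell$ of $\SO$, as in Tensor Field Networks (TFN) \citep{thomas}, SE(3)-Transformers \citep{fuchs} and MACE \citep{mace}. We call the largest $\ell$ among the features the \emph{order} of the network. The cost of a layer rises steeply with the order, so in practice it is fixed in advance, whatever the size of the input.

The existing guarantees for TFN do not cover a fixed order. \citet{dymmaron} proved that TFN is universal by expressing all equivariant polynomials, with an order that grows with the degree, and hence with the accuracy. \citet{degree} recently showed that order $18n^2-18n+9$ is enough to separate clouds of $n$ points. They also showed that separating polynomials need degree at least $n^2/4-1$. An argument which ties the order to the degree therefore cannot give a subquadratic bound.

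In this paper we remove the dependence on both $n$ and the accuracy. Below, $\ell_T$ is the order of the target: $0$ for scalars, $1$ for vectors, and so on.

\begin{Theorem*}[Informal version of Theorems~\ref{thm:tfn} and~\ref{thm:prod}]
TFNs of order $L_0+\ell_T$ are universal, where $L_0$ is an absolute constant. With pointwise nonlinear layers added, order $\max(2,\ell_T)$ and $O(\log n+\ell_T)$ layers suffice.
\end{Theorem*}

Both proofs exploit the fact that a point belongs to a bounded number of closest pairs, so its closest neighbors can be located by harmonics of bounded order. We use this local information to split the cloud until nothing more splits. We then show that what remains is an orbit of a finite group, and read the whole cloud from that orbit.

Our contributions are: (1) universality of TFN, with its layers unchanged, at bounded order; (2) a separating TFN of constant order and linear depth, where both were previously quadratic; (3) universality at order two and logarithmic depth for networks with pointwise products. Table~\ref{tab} compares these results with earlier bounds.

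\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Layers & Guarantee & Order & Depth\\
\midrule
\citet{dymmaron} & TFN & approximation & unbounded & unbounded\\
Theorem~\ref{thm:tfn} & TFN & approximation & $L_0+\ell_T$ & unbounded\\
\citet{degree} & TFN & separation & $18n^2-18n+9$ & $O(n^2)$\\
Theorem~\ref{thm:tfn} & TFN & separation & $L_0$ & $O(n)$\\
\citet{degree} & MACE & separation & $9n^2-9n+4$ & $1$ (body order $n$)\\
Theorem~\ref{thm:prod} & TFN, pointwise & approximation & $\max(2,\ell_T)$ & $O(\log n+\ell_T)$\\
\bottomrule
\end{tabular}
\caption{Guarantees valid for all clouds of $n$ points.}\label{tab}
\end{table}

\section{Previous work}
\textbf{Universality with high order representations.} The closest works are \citet{dymmaron}, whose Theorem~2 we strengthen, and \citet{degree}. The latter also proves a lower bound on the order of MACE with a distance cutoff and bounded depth and correlation order. That bound does not apply here, since our convolutions, like those of \citet{dymmaron}, involve all pairs of points.

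\textbf{Completeness with low order features.} Message passing on distances alone does not separate all clouds \citep{pozdnyakov}. Features indexed by pairs of points do \citep{dellerose,hordan24}, and simple vector features separate generic clouds \citep{sverdlov}. Recently, \citet{dadm} designed a separating architecture of order one and constant depth, and deduced universality for invariant functions. Each of its messages is a nonlinear function of the sender's coordinates in a frame attached to the receiver. A convolution has no such operation: it is linear in the sender's feature and does not see the receiver's feature. Our second proof shares with theirs the division into clouds which admit frames and clouds which are balanced in the sense of \citet{leech}.

\textbf{Geometric tools.} Deducing a global symmetry group from congruent neighborhoods is the theme of the local theory of regular point systems \citep{delone}. Repeated pruning to a smallest class, guided by closest pairs, is a standard device in congruence testing \citep{alt,kimrote}. Recovering a few points from the span of their monomial vectors is the idea of Prony's method. Our task is to carry out these steps with the operations that a network of bounded order has.

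\section{A framework for universality at bounded order}\label{sec:frame}
\subsection{Mathematical setup}
The group $G=\SE\times S_n$ acts on point clouds $X=(x_1,\dots,x_n)\in\RR^{3\times n}$, and clouds in the same orbit are called \emph{congruent}. Points may coincide. Representations of $\SO$ are real and finite dimensional, and carry an invariant inner product. The order $\ord W$ is the largest $\ell$ for which $W_\ell$ occurs in $W$. On $W^n$ the group $G$ acts through rotations and permutations, and translations act trivially. We fix a target representation $W_T$ of order $\ell_T$. A family of networks is \emph{universal} if it approximates every continuous equivariant function $\RR^{3\times n}\to W_T^n$ uniformly on compact sets.

A \emph{TFN layer} maps $V\in W^n$ to $\tilde V\in(W')^n$ by
\begin{equation}\label{eq:layer}
\tilde V_a=\Lambda V_a+\sum_{b=1}^n\kappa(x_a-x_b)V_b .
\end{equation}
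Here $\Lambda:W\to W'$ is linear and equivariant, and $\kappa$ is a polynomial kernel with $\kappa(Rz)=R\kappa(z)R^{-1}$. Such a kernel is a sum of terms $V\mapsto\Lambda_J\big(q(\|z\|^2)\|z\|^JY^J(\hat z)\otimes V\big)$, where $q$ is a polynomial, $Y^J$ is the vector of spherical harmonics, $\Lambda_J$ is equivariant, and $J\le\ord W+\ord W'$ \citep{weiler}. So \eqref{eq:layer} is a sum of the convolutions of \citet{dymmaron}, each followed by a self-interaction. As in that paper, the radial polynomials can be replaced by fully connected networks for the purpose of approximation.

We write $\F_L$ for the compositions of TFN layers which start from the constant scalar feature $1_n$ and in which all features have order at most $L$. Their filters have order at most $2L$. The number of channels is unrestricted, so networks can be run in parallel. If $s$ is a scalar output, we call $\sum_as_a(X)$ a \emph{pooled output}.

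\textbf{Proofs.} The main text gives the statements and their roles. The appendices contain the proofs, section by section.

\subsection{Conditions for universality}
Instead of expressing all polynomials, we check two conditions, each of which involves at most two clouds at a time.

\begin{Definition}[Separation]
A family of networks is separating if any two non-congruent clouds differ in some pooled output.
\end{Definition}

\begin{Definition}[Pointwise spanning]
A family of networks is pointwise spanning if, for every cloud $X$, every element of $W_T^n$ fixed by the stabilizer $G_X$ is the output on $X$ of some network in the family.
\end{Definition}

The next lemma is a form of the Stone--Weierstrass theorem for modules \citep{prolla}. A related criterion appears in \citet{cen}.

\begin{Lemma}\label{lem:sw}
Suppose that a family is separating and pointwise spanning. Then the functions $\sum_kp_k(I_1,\dots,I_m)f_k$ are universal, where the $f_k$ are networks in the family, the $I_j$ are pooled outputs, and the $p_k$ are polynomials.
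\end{Lemma}

\subsection{Working with two clouds}
From now on we fix two clouds $X,Y$. When proving spanning, $Y$ is a copy of $X$. A \emph{site} is a position occupied in one of the clouds. We let $\Omega=\Omega_X\sqcup\Omega_Y$ be the set of sites and $\mu$ their multiplicities. A subscript $X$ or $Y$ denotes restriction to that cloud, and $\mu_X,\mu_Y$ are extended by zero to $\RR^3$. Distances and sums over pairs always refer to sites of the same cloud. Since coincident points receive equal features, a feature is an element of $W^\Omega$.

Only finitely many distances occur in $\Omega$. By interpolation of the radial polynomials, the kernel in \eqref{eq:layer} can therefore be prescribed independently on each of the relevant spheres. On one sphere, its value at a point $z$ can be any linear map which commutes with the stabilizer of $z$.

\section{Universality with convolutions only}\label{sec:tfn}
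In this section we use only the layers \eqref{eq:layer}. They are linear in the features, so we cannot multiply one feature by another, and in particular we cannot simply mask a set of points that we have identified. Most of the work goes into recovering such operations from linear algebra. We use the constants
\[
B=12\cdot4\cdot24^2,\qquad L_1=2B+2,\qquad L_0=3\cdot10^5\ \ge\ 5L_1+2304 .
\]

\textbf{Available operators.} A linear map $W^\Omega\to(W')^\Omega$ is \emph{available} if it is realized by a sequence of TFN layers whose features have order at most $L_0$. A set $D\subseteq\Omega$ is \emph{visible} if the operator $P_D$ of multiplication by its indicator is available on $W^\Omega$ for all $W$ of order at most $L_0$. The visible sets form a Boolean algebra, and we call its atoms \emph{classes}.

The first lemma turns convolutions over a graph of bounded degree into pointwise products.

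\begin{Lemma}\label{lem:moments}
Let $D$ be visible, let $r>0$, and suppose that each site of $D$ has at most $24$ sites of $D$ at distance $r$. If $\ord W+\max(j,552)\le L_0$, then the following operator on $W^\Omega$ is available:
\[
V_a\mapsto 1_D(a)\sum_{b\in D,\ \|b-a\|=r}(b-a)^{\otimes j}\otimes V_a .
\]
\end{Lemma}

\textbf{Flags.} Let $D$ be visible and let $p,q\in\RR^3$ be linearly independent. A \emph{flag} is a rigid motion $g\in\SE$, labeled by one of the two clouds, such that $g0$, $gp$ and $gq$ are sites of $D$ in that cloud. We call $g0$ its \emph{base} and write $R_g$ for its rotation part. Let $\Flags$ be the set of flags. For $u\in W$ define
\[
\iota_u:\RR^{\Flags}\to W^\Omega,\qquad(\iota_uf)_a=\sum_{g:\ g0=a}f(g)R_gu .
\]

\begin{Lemma}\label{lem:flags}
Suppose that $D$ is visible and that $D_X$ or $D_Y$ is not collinear. Then $p,q$ can be chosen so that $\Flags\neq\emptyset$ and each site of $D$ has at most $24$ sites of $D$ at each of the distances $\|p\|,\|q\|$. For this choice, $\iota_u\iota_{u'}^*$ is available whenever $u,u'$ lie in representations of order at most $L_1$.
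\end{Lemma}

We extend the term \emph{available} to linear combinations of compositions of available operators, these maps $\iota_u,\iota_u^*$, and the identity of $\RR^\Flags$, and to block matrices of such operators. This creates no new operators between the spaces $W^\Omega$: in a composition between two of them, every $\iota_{u'}^*$ is followed by some $\iota_u$. In effect, a network can store scalars on flags.

Let $S\subseteq\Flags$ be a minimal nonempty set whose coordinate projection $P_S$ is available. Passing to flags lowered the usable order from $L_0$ to $L_1$. The next lemma restores it, and this is the reason that the order does not accumulate.

\begin{Lemma}\label{lem:visible}
The set of bases of $S$ is visible.
\end{Lemma}

\textbf{From local to global symmetry.} A finite subgroup $H$ of $\SE$ is \emph{large} if $|H|>60$. A large group is cyclic or dihedral, and we write $\ax$ for its main axis. If $H$ is not large we set $\ax=\emptyset$.

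\begin{Lemma}\label{lem:coset}
There is a finite group $H\le\SE$ such that each of $S_X,S_Y$ is empty or a left coset of $H$.
\end{Lemma}

Lemmas~\ref{lem:visible} and~\ref{lem:coset} imply that, within each cloud, every class is an orbit of a finite group. Such an orbit meets a sphere in boundedly many points, unless the center of the sphere is on its axis. This lets one coset of flags locate all sites.

\begin{Lemma}\label{lem:read}
Suppose that $X,Y$ are not both collinear and have the same pooled outputs in $\F_{L_0}$. Then $D$ and $S$ can be chosen, and the clouds moved rigidly, so that $S_X=S_Y=H$ and:
\begin{enumerate}
\item outside $\ax$, the functions $\mu_X$ and $\mu_Y$ are equal and $H$-invariant;
\item for every $y\in\RR^3$, the operator $E_y:\RR^\Omega\to\RR^S$ given by $(E_yf)(g)=f(gy)$ is available. Here $f(gy)=0$ if $gy$ is not a site of the cloud of $g$.
\end{enumerate}
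\end{Lemma}

Both conditions of Section~\ref{sec:frame} follow, and we obtain our main result.

\begin{Theorem}\label{thm:tfn}
Let $L_0=3\cdot10^5$. For every $n$ and every $W_T$:
\begin{enumerate}
\item every continuous $G$-equivariant function $\RR^{3\times n}\to W_T^n$ is, on each compact set, a uniform limit of networks in $\F_{L_0+\ell_T}$;
\item there is a single network in $\F_{L_0}$, with at most $2(L_0+1)^2n$ layers, whose pooled outputs separate all non-congruent clouds.
\end{enumerate}
\end{Theorem}

\citet{dymmaron} observed that SE(3)-Transformers with global attention are at least as expressive as TFN, so the theorem applies to them too. We have not tried to optimize $L_0$. It is smaller than $18n^2-18n+9$ as soon as $n\ge130$.

\section{Universality with pointwise products}\label{sec:prod}
Many architectures also multiply features at a single point. We show that this brings the order down to a value used in practice.

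\textbf{Network architecture.} A \emph{product network} starts from $1_n$ and is composed of three types of layers:
\begin{enumerate}
\item TFN layers \eqref{eq:layer};
\item pointwise Clebsch--Gordan products $V_a\mapsto\Lambda(V_a\otimes V_a)$, with $\Lambda$ linear and equivariant, as in \citet{kondor} and \citet{mace};
\item a polynomial map applied to the scalar channels of each point, with the other channels left unchanged.
\end{enumerate}
The polynomial in the last type can again be replaced by a fully connected network. The order of the network is the largest order of its features. Messages between points are still ordinary convolutions.

\textbf{Stable sets.} We center both clouds. The position of a site is then the feature $\frac1n\sum_b(x_a-x_b)$. Let $C$ be a nonempty set of sites on a sphere of positive radius about the origin, whose indicator is a feature. We say that $C$ is \emph{framed} if we also have three vector features which form, at each $a\in C$, a matrix $F_a\in\SO$ with $F_ae_3=a/\|a\|$.

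A \emph{test} is a scalar feature obtained from the positions, the indicator of $C$ and the frames, if any, by at most $t_0$ further layers of order at most two. Here $t_0$ is an absolute constant, large enough for the constructions in Appendix~\ref{app:prod}. We call $C$ \emph{stable} if all tests are constant on it. If some test is not constant, we replace $C$ by its smallest nonempty level set. This costs $t_0+1$ layers and at least halves $|C|$. So a stable subset is reached within $O(\log2n)$ layers.

\begin{Lemma}\label{lem:stable}
If $C$ is stable and framed and $|C_X|=|C_Y|$, then the frames of $C_X$ and the frames of $C_Y$ form left cosets of the same finite subgroup of $\SO$.
\end{Lemma}

Call a feature in $W_\ell^\Omega$ \emph{shallow} if it is computed at order $\max(2,\ell)$ in $O(\log2n+\ell)$ layers. All implied constants are absolute. We say that a group $\Gamma\le\SO$ \emph{resolves} the pair $X,Y$ if, after rotating the clouds:
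\begin{itemize}
\item[(R1)] $\mu_X=\mu_Y$, and this function is $\Gamma$-invariant;
\item[(R2)] the indicator of every $\Gamma$-orbit of sites is shallow;
\item[(R3)] at every site $y\ne0$, shallow features attain all vectors of $W_\ell$ fixed by the stabilizer $\Gamma_y$.
\end{itemize}
In the next two lemmas we assume that shallow pooled outputs agree on $X$ and $Y$.

\begin{Lemma}\label{lem:framed}
If some shallow vector feature $v$ has $a\times v_a\ne0$ at some site $a$, then some group resolves the pair.
\end{Lemma}

\begin{Lemma}\label{lem:balanced}
If there is no such feature, then some group resolves the pair as well.
\end{Lemma}

Lemma~\ref{lem:balanced} uses its hypothesis only up to a fixed depth $O(\log 2n)$, and Lemma~\ref{lem:framed} adds $O(\log 2n)$ layers to that depth. Together they give our second result.

\begin{Theorem}\label{thm:prod}
There is an absolute constant $c_0$ such that, for every $n$ and every $W_T$, product networks of order $\max(2,\ell_T)$ with at most $c_0(\log2n+\ell_T)$ layers are universal.
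\end{Theorem}

Here neither the order nor the depth depends on the accuracy. For $\ell_T\ge2$ the order is optimal, since the output itself has order $\ell_T$. For $\ell_T\le1$ and $n\geq4$ it is within one of optimal, since networks of order zero cannot tell a cloud from its mirror image.

\section{Conclusion}
Universality of TFN does not require the order of the representations to grow with the number of points or with the accuracy. With pointwise products, order two is enough for targets of order at most two.

Our results assume that all pairs of points interact, and they do not bound the number of channels or the complexity of the radial functions. The constant in Theorem~\ref{thm:tfn} is far above practical values, and we do not know the smallest one. We also leave open whether order one suffices in Theorem~\ref{thm:prod} when $\ell_T\le1$, and whether its depth can be made independent of $n$.

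\begin{thebibliography}{99}\small
\bibitem[Alt et~al.(1988)]{alt} H.~Alt, K.~Mehlhorn, H.~Wagener, E.~Welzl. Congruence, similarity, and symmetries of geometric objects. \emph{Discrete Comput. Geom.} 3, 1988.
\bibitem[Batatia et~al.(2022)]{mace} I.~Batatia, D.~P. Kov\'acs, G.~Simm, C.~Ortner, G.~Cs\'anyi. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. \emph{NeurIPS}, 2022.
\bibitem[Cen et~al.(2025)]{cen} J.~Cen, A.~Li, N.~Lin, T.~Xu, Y.~Rong, D.~Zhao, Z.~Wang, W.~Huang. Universally invariant learning in equivariant GNNs. \emph{NeurIPS}, 2025.
\bibitem[Delle~Rose et~al.(2023)]{dellerose} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache, P.~Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{NeurIPS}, 2023.
\bibitem[Delone et~al.(1976)]{delone} B.~N. Delone, N.~P. Dolbilin, M.~I. Shtogrin, R.~V. Galiulin. A local criterion for regularity of a system of points. \emph{Soviet Math. Dokl.} 17, 1976.
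\bibitem[Dym et~al.(2026)]{dadm} N.~Dym, T.~Amir, G.~C. Dang, C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem[Dym and Maron(2021)]{dymmaron} N.~Dym, H.~Maron. On the universality of rotation equivariant point cloud networks. \emph{ICLR}, 2021. arXiv:2010.02449.
\bibitem[Fuchs et~al.(2020)]{fuchs} F.~Fuchs, D.~Worrall, V.~Fischer, M.~Welling. SE(3)-Transformers: 3D roto-translation equivariant attention networks. \emph{NeurIPS}, 2020.
\bibitem[Hordan et~al.(2024)]{hordan24} S.~Hordan, T.~Amir, S.~J. Gortler, N.~Dym. Complete neural networks for complete Euclidean graphs. \emph{AAAI}, 2024.
\bibitem[Hordan et~al.(2026)]{degree} S.~Hordan, H.~Derksen, M.~Petrache, N.~Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
\bibitem[Kim and Rote(2016)]{kimrote} H.~Kim, G.~Rote. Congruence testing of point sets in 4-space. \emph{SoCG}, 2016.
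\bibitem[Kondor et~al.(2018)]{kondor} R.~Kondor, Z.~Lin, S.~Trivedi. Clebsch--Gordan nets: a fully Fourier space spherical convolutional neural network. \emph{NeurIPS}, 2018.
\bibitem[Leech(1957)]{leech} J.~Leech. Equilibrium of sets of particles on a sphere. \emph{Math. Gazette} 41, 1957.
\bibitem[Pozdnyakov and Ceriotti(2022)]{pozdnyakov} S.~Pozdnyakov, M.~Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Mach. Learn.: Sci. Technol.} 3, 2022.
\bibitem[Prolla(1977)]{prolla} J.~B. Prolla. \emph{Approximation of Vector Valued Functions}. North-Holland, 1977.
\bibitem[Sch\"utte and van~der Waerden(1953)]{kiss} K.~Sch\"utte, B.~L. van der Waerden. Das Problem der dreizehn Kugeln. \emph{Math. Ann.} 125, 1953.
\bibitem[Sverdlov and Dym(2025)]{sverdlov} Y.~Sverdlov, N.~Dym. On the expressive power of sparse geometric MPNNs. \emph{ICLR}, 2025.
\bibitem[Thomas et~al.(2018)]{thomas} N.~Thomas, T.~Smidt, S.~Kearnes, L.~Yang, L.~Li, K.~Kohlhoff, P.~Riley. Tensor field networks: Rotation- and translation-equivariant neural networks for 3D point clouds. arXiv:1802.08219, 2018.
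\bibitem[Weiler et~al.(2018)]{weiler} M.~Weiler, M.~Geiger, M.~Welling, W.~Boomsma, T.~Cohen. 3D steerable CNNs: Learning rotationally equivariant features in volumetric data. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\numberwithin{Lemma}{section}

\section{Notation and standard facts}
We write $A^+$ for the Moore--Penrose inverse, and give $W^\Omega$ and $\RR^\Flags$ the unweighted inner products. We use the following facts.
\begin{itemize}
\item[(F1)] Polynomials of degree at most $k$ take arbitrary values on any $k+1$ distinct points of a Euclidean space.
\item[(F2)] A sphere of radius $r>0$ in $\RR^3$ contains at most $12$ points with pairwise distances at least $r$ \citep{kiss}.
\item[(F3)] A finite subgroup of $\SE$ fixes a point, so its elements have distinct rotation parts. An orbit of a large group lies on at most two circles around its axis, possibly of radius zero. It therefore has at most four points on any sphere whose center is off the axis.
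\end{itemize}

\section{Proofs for Section~\ref{sec:frame}}
\begin{proof}[Proof of Lemma~\ref{lem:sw}]
Let $f$ be continuous and equivariant, let $K$ be compact, and let $\epsilon>0$. For $X\in K$ the value $f(X)$ is fixed by $G_X$, so some network agrees with $f$ at $X$. By compactness there are networks $f_1,\dots,f_N$ such that the open sets $\{\|f-f_k\|<\epsilon\}$ cover $K$.

The functions $\max(0,\epsilon-\|f-f_k\|)$ are continuous and invariant. Dividing them by their sum gives functions $\psi_k$ on $K$ with $\|f-\sum_k\psi_kf_k\|<\epsilon$. By separation, each $\psi_k$ takes equal values on clouds with equal pooled outputs. By the Stone--Weierstrass theorem, it is a uniform limit on $K$ of polynomials in pooled outputs.
\end{proof}

\section{Proofs for Section~\ref{sec:tfn}}
\subsection{The algebra of available operators}
A kernel supported at distance zero gives multiplication by $\mu$. Taking polynomials, multiplication by any function of $\mu$ is available. In particular $\mu$ is constant on each class, and the available operators are generated by $\mu$ and the unweighted convolutions
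\[
(\K_\kappa V)_a=\sum_{b}\kappa(a-b)V_b ,
\]
where the sum is over sites. The adjoint of $\K_\kappa$ has kernel $\kappa(-z)^T$, so available operators are closed under adjoints. They are also closed under $A\mapsto A^+$, since $A^+=\phi(A^*A)A^*$ for a polynomial $\phi$.

Call a subspace available if its orthogonal projection is. Then kernels of available operators, images of available subspaces under available operators, and sums of available subspaces are available. All of this remains true after the extension to flags.

An operator is \emph{sitewise} if it has the form $V_a\mapsto N_aV_a$.

\begin{Lemma}\label{lem:two}
A sitewise operator $N$ is available if, for any two sites $a,a'$, some available sitewise operator agrees with $N$ at $a$ and $a'$.
\end{Lemma}
\begin{proof}
Passing to the direct sum of the domain and the codomain, we may assume that $N$ maps $W^\Omega$ to itself. The available sitewise operators on $W^\Omega$ form a unital algebra $\mathcal N$ closed under adjoints. Let $T=(T_{aa'})$ commute with $\mathcal N$. The hypothesis gives $N_aT_{aa'}=T_{aa'}N_{a'}$ for all $a,a'$, so $N$ commutes with $T$. By the double commutant theorem, $N\in\mathcal N$.
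\end{proof}

\subsection{Constructing flags}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\Pol$ be the space of polynomials of degree at most $m=\max(j,552)$, restricted to the sphere of radius $r$. It is a representation of order $m$. Let $E$ be the set of ordered pairs $(a,b)$ of sites of $D$ at distance $r$. Viewing elements of $\Pol\otimes W$ as $W$-valued polynomials, define
\begin{equation}\label{eq:ab}
\alpha,\beta:(\Pol\otimes W)^\Omega\to W^E,\qquad(\alpha V)_{ab}=V_a(b-a),\quad(\beta V)_{ab}=V_b(a-b).
\end{equation}
Both maps are onto by (F1). The operator $\alpha^*\beta$ has the form $P_D\K_\kappa P_D$, so it is available. Since $\beta$ is onto, its range is the range of $\alpha^*$. Hence the projection $\Pi=\alpha^+\alpha$ is available. It is also sitewise, because $\alpha$ is a direct sum of maps $\alpha_a$, one for each site.

Fix sites $a,a'$. There is a polynomial $\phi$ of degree at most $2\binom{24}2=552$ with $\phi(r^2)=1$ which vanishes at the inner product of any two distinct edge vectors at $a$, and likewise at $a'$. The function $\phi(\langle z,z'\rangle)$ is an invariant element of $\Pol\otimes\Pol$. It defines an equivariant map $\Lambda$ of $\Pol$ with $\mathrm{ev}_z\Lambda\,\mathrm{ev}_{z'}^*=\phi(\langle z,z'\rangle)$, where $\mathrm{ev}_z$ is evaluation at $z$. Extending $\Lambda$ by the identity on $W$, we have $\alpha_a\Lambda\alpha_a^*=I$, and so
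\[
(\Pi\Lambda\Pi)_a=\alpha_a^+\,\alpha_a\Lambda\alpha_a^*\,(\alpha_a^+)^*=(\alpha_a^*\alpha_a)^+ .
\]
The same holds at $a'$. By Lemma~\ref{lem:two}, $(\alpha^*\alpha)^+$ is available, and hence so is $\alpha^*\alpha$.

On constant polynomials, $\alpha^*\alpha$ acts by $V_a\mapsto\sum_{b:(a,b)\in E}\mathrm{ev}_{b-a}^*\otimes V_a$. We finish by applying the equivariant linear map which sends $\mathrm{ev}_z^*$ to $z^{\otimes j}$. It exists because $j\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flags}]
Among non-collinear triples $(a,b,c)$ in $D$, choose one which minimizes $r=\max(\|b-a\|,\|c-a\|)$, and put $p=b-a$ and $q=c-a$. Then $\Flags\ne\emptyset$.

By minimality, any site of $D$ is collinear with all the sites of $D$ at distance less than $r$ from it. So it has at most two at any given distance below $r$. Consider next the sites of $D$ at distance exactly $r$ from a given one. They lie on a sphere, so no three are collinear, and each is closer than $r$ to at most one other. They thus split into two sets to which (F2) applies, and there are at most $24$ of them. It follows that each site is the base of at most $24^2$ flags.

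The flags with base $a$ correspond to the pairs $z=b-a$, $z'=c-a$ with $b,c\in D$, $\|z\|=\|p\|$, $\|z'\|=\|q\|$ and $\langle z,z'\rangle=\langle p,q\rangle$. For such a pair,
\[
R_g=[z,\ z',\ z\times z']\,[p,\ q,\ p\times q]^{-1}.
\]
Embedding each $W_\ell$ in $(\RR^3)^{\otimes\ell}$, we see that $(R_gu)(R_gu')^T=\Phi(z,z')$ for an equivariant polynomial $\Phi$ of degree at most $2L_1$ in each of $z,z'$.

Fix two sites. Choose a polynomial $\psi$ of degree at most $2\cdot24^2=1152$ which is $1$ at $\langle p,q\rangle$, and $0$ at all other values of $\langle z,z'\rangle$ arising at these sites from neighbors at distances $\|p\|$ and $\|q\|$. At both sites, $\iota_u\iota_{u'}^*$ agrees with
\[
V_a\mapsto1_D(a)\sum_{z,z'}\psi(\langle z,z'\rangle)\Phi(z,z')V_a ,
\]
where the sum is over all such neighbors, with no condition on the angle. This is a sum of equivariant linear images of the tensors $\big(\sum_zz^{\otimes j}\big)\otimes\big(\sum_{z'}z'^{\otimes j'}\big)\otimes V_a$ with $j,j'\le2L_1+1152$. Two applications of Lemma~\ref{lem:moments} produce these tensors within order $5L_1+2304\le L_0$. Lemma~\ref{lem:two} completes the proof.
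\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
Let $D'$ be the set of bases. We show by induction on $\ell\le L_0$ that the subspace $W_\ell^{D'}$ of $W_\ell^\Omega$ is available. For $\ell\le L_1$ it is the sum of the ranges of the maps $\iota_uP_S$, $u\in W_\ell$.

Let $\ell>L_1$ and $j=\ell-24$. For $r\in\{\|p\|,\|q\|\}$, define $\alpha,\beta$ by \eqref{eq:ab}, now with $W=W_j$ and polynomials of degree at most $23$. Both maps are still onto, and $\Pol\otimes W_j$ has order $\ell-1$. By induction, the subspace
\[
Z=\ker\big((I-P_{D'})\alpha^*\beta\big)
\]
is available. Each $\alpha_a^*$ is injective, so $\beta Z$ consists of all elements of $W_j^E$ supported on the pairs $(a,b)$ with $a\in D'$.

For $z\ne0$, let $U(z)\subseteq W_\ell$ be the sum of the spaces of weights $|m|\le j$ for the rotations about $z$. As a representation of these rotations it is isomorphic to $W_j$. So there is an equivariant kernel $\eta(z):W_j\to W_\ell$ on the sphere of radius $r$ with image $U(z)$. The operator
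\[
V\mapsto\Big(\sum_{b:(a,b)\in E}\eta(b-a)(\beta V)_{ab}\Big)_a
\]
has the form $P_D\K_\kappa P_D$, and it maps $Z$ onto $\bigoplus_{a\in D'}\sum_bU(b-a)$. We add these available subspaces for the two values of $r$. Each $a\in D'$ is the base of a flag, so it has two non-parallel edge vectors $z,z'$. It remains to show that $U(z)+U(z')=W_\ell$.

The complexification of $W_\ell$ is the space of binary forms of degree $2\ell$. The weight vectors about $z$ are $s^{\ell+m}t^{\ell-m}$, where the linear forms $s,t$ vanish at the two points of the Riemann sphere on the axis of $z$. So $U(z)$ complexifies to the multiples of $(st)^{24}$. The forms $(st)^{24}$ for $z$ and for $z'$ are coprime. Hence the sum of the two spaces has dimension $2(2\ell-47)-(2\ell-95)=2\ell+1$.
\end{proof}

\subsection{Finding the symmetry group}
We first record two kinds of available operators. Let $r\ge0$ and $u\in W$, and let $\phi$ be a polynomial on $\RR^3$ with $\deg\phi+\ord W\le L_1$. Then the map
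\begin{equation}\label{eq:k1}
W^\Omega\to\RR^\Flags,\qquad V\mapsto\Big(\sum_{y:\ \|y-g0\|=r}\phi(g^{-1}y)\langle R_gu,V_y\rangle\Big)_g
\end{equation}
is available. Indeed, the coordinates of $g^{-1}y$ are $\langle R_ge_i,y-g0\rangle$. So for a monomial $\phi$ of degree $j$, the map is a convolution followed by $\iota^*_{e_{i_1}\otimes\dots\otimes e_{i_j}\otimes u}$. Composing with the maps $\iota_{u'}$, we see that the matrix
\begin{equation}\label{eq:k2}
\Big(1\big[\|g0-g'0\|=r\big]\,\phi(g^{-1}g')\Big)_{g,g'\in\Flags}
\end{equation}
is available for every polynomial $\phi$ of degree at most $L_1$ in the twelve entries of a rigid motion.

For $x\in\RR^3$ or $x\in\SE$, let $\nu(x)$ be the vector of all monomials of degree at most $B$ in the entries of $x$. By (F1), any $B+1$ distinct points have independent vectors $\nu$. Let $u_0$ be the direct sum of all tensors $e_{i_1}\otimes\dots\otimes e_{i_j}$ with $j\le B$, each in its own copy of $(\RR^3)^{\otimes j}$. The coordinates of $Ru_0$ are the monomials of degree at most $B$ in $R$. So the vectors $Ru_0$ are independent for any $B+1$ distinct rotations.

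\begin{Lemma}\label{lem:prony}
For each $g\in S$ let $N(g)$ be a finite subset of $\RR^3$, or for each $g$ a finite subset of $\SE$. Suppose that the subspace $\bigoplus_{g\in S}\operatorname{span}\nu(N(g))$ is available, and that $|N(g_0)|\le B$ for some $g_0\in S$. Then all the sets $N(g)$ are equal.
\end{Lemma}
\begin{proof}
The projection onto this subspace is a block matrix, indexed by pairs of monomials, whose blocks are available diagonal operators on $\RR^S$. The level sets of such an operator have available projections, so by the minimality of $S$ the operator is constant on $S$. Hence all the spans are equal. By the independence of any $B+1$ vectors $\nu$, we get $N(g)\subseteq N(g_0)$. Comparing dimensions gives equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coset}]
Let $H$ be the set of $h\in\SE$ such that $S_Xh=S_X$, $S_Yh=S_Y$, and the operator $(T_hf)(g)=f(gh)$ on $\RR^S$ is available. This is a group. It acts freely on $S$, so it is finite. Call the sets $gH\subseteq S$ \emph{blocks}. The bases of the block $gH$ form an orbit of $gHg^{-1}$, whose axis is $g\ax$ when $H$ is large.

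Suppose that one of the clouds contains two blocks. Let $d\ge0$ be the least distance between the bases of flags in different blocks. Call $g,g'$ \emph{adjacent} if they are in different blocks of one cloud and their bases are at distance $d$. Restrict \eqref{eq:k2} to $S$, with $r=d$, and subtract $\sum\phi(h)T_h$ over the $h\in H$ with $\|h0\|=d$. This shows that the matrix $1[g,g'\text{ adjacent}]\,\phi(g^{-1}g')$ is available when $\deg\phi\le L_1$.

We now choose a polynomial $\omega$ of degree at most two, and write $g\sim g'$ if the two flags are adjacent and $\omega(g^{-1}g')\ne0$. We want this relation to be nonempty, and each $g'$ to have at most $B$ flags $g\sim g'$. Note that for $d>0$, the flags adjacent to $g'$ lie in at most $12$ blocks, by (F2).
\begin{itemize}
\item If $d=0$, take $\omega=1$. The count is at most $24^2$.
\item If $d>0$ and $H$ is not large, take $\omega=1$. The count is at most $12\cdot60$.
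\item If $d>0$, $H$ is large, and $g'0\in g\ax$ for all adjacent pairs $(g,g')$, take $\omega=1$. The flags adjacent to a given flag have at most two bases, so the count is at most $2\cdot24^2$.
\item Otherwise take $\omega(h)=\dist(h0,\ax)^2$. If $g\sim g'$, then $g'0$ is off the axis of the block of $g$. By (F3), the count is at most $12\cdot4\cdot24^2=B$.
\end{itemize}

Put $N(g)=\{g^{-1}g':g\sim g'\}$. The matrix whose $(g,g')$ block is
\[
1[g,g'\text{ adjacent}]\ \omega(g^{-1}g')\,\nu(g^{-1}g')\,\nu(g^{-1}g')^T
\]
is available, since its entries have degree at most $2B+2=L_1$. For fixed $g'$, the vectors $\nu(g^{-1}g')$ with $g\sim g'$ are independent. So an input supported at $g'$ can be chosen to give the output $\nu(g^{-1}g')$ at one prescribed $g\sim g'$ and zero elsewhere. The range of the matrix is therefore $\bigoplus_g\operatorname{span}\nu(N(g))$.

By double counting, some $N(g)$ has at most $B$ elements. By Lemma~\ref{lem:prony}, all the $N(g)$ equal one nonempty set $N$. Let $h\in N$. Then $S_Xh\subseteq S_X$ and $S_Yh\subseteq S_Y$, with equality by finiteness. Choosing $\phi$ so that $\omega\phi$ is the indicator of $h$ on $N$ shows that $T_h$ is available. Thus $h\in H$. This contradicts the fact that $g$ and $gh$ are in different blocks.
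\end{proof}

Call a vector \emph{computable} if it is the image of the constant feature $1$ under an available operator. Available operators do not mix the two clouds. For computable $f=A1$ and $f'=A'1$, the numbers $\langle f_X,f'_X\rangle$ and $\langle f_Y,f'_Y\rangle$ are the pooled outputs of the network $\mu^{-1}A^*A'1$ on $X$ and $Y$. So if the pooled outputs of $\F_{L_0}$ agree on the two clouds, then
\begin{equation}\label{eq:gram}
\langle f_X,f'_X\rangle=\langle f_Y,f'_Y\rangle\quad\text{for all computable }f,f'.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
We begin by describing the classes. Let $C$ be a class with $C_X$ and $C_Y$ collinear, and suppose that the largest distance $r$ in $C$ is positive. Let $\kappa$ be the identity at distance $r$ and zero at the other distances. Then $(P_C\K_\kappa P_C)^2$ is the projection onto the endpoints of the segments of length $r$, at every order. So $C$ has at most two sites in each cloud, as it does when $r=0$. For any other class $C$, we apply Lemmas~\ref{lem:flags}--\ref{lem:coset} with $D=C$. The set of bases is visible, so it equals $C$. Hence each of $C_X,C_Y$ is empty or an orbit of a finite group.

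If there is a class of the second kind, let $D$ be such a class. Otherwise let $D=\Omega$. Take flags over $D$, and a minimal set $S$. The vector $1_S=P_S\iota_1^*1$ is computable, where $\iota_1$ corresponds to $1\in W_0$. So $|S_X|=|S_Y|$ by \eqref{eq:gram}. By Lemma~\ref{lem:coset}, we can move the clouds so that $S_X=S_Y=H$.

Fix a class $C$ and $r\ge0$. Write $g\sim y$ if $g\in S$, $y\in C\setminus\ax$ and $\|y-g0\|=r$, and let $N(g)=\{g^{-1}y:g\sim y\}$. Put $\omega(x)=\dist(x,\ax)^2$ if $H$ is large, and $\omega=1$ otherwise. By \eqref{eq:k1}, the operator
\[
V\mapsto\Big(\sum_{y\in C,\ \|y-g0\|=r}\omega(g^{-1}y)\,\nu(g^{-1}y)\,\langle R_gu_0,V_y\rangle\Big)_{g\in S}
\]
is available. By (F3), each $y$ is related to at most $\max(60,4\cdot24^2)\le B$ flags, and they have distinct rotation parts. So the vectors $R_gu_0$ of these flags are independent. As before, the range of the operator is $\bigoplus_g\operatorname{span}\nu(N(g))$.

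Some $N(g)$ has at most $60$ elements. This is clear if $|C_X|\le60$. Otherwise $C$ is of the second kind and $C_X$ is an orbit of a large group. Then $D$ is also of the second kind, so the bases of $S_X$ are not collinear. One of them is off the axis of that large group, and (F3) applies.

By Lemma~\ref{lem:prony}, $N(g)$ is a set $N$ which does not depend on $g\in S$. This holds for all $r$, so the sets $C_X\setminus\ax$ and $C_Y\setminus\ax$ are equal and $H$-invariant. Since $\mu$ is constant on classes, the first claim follows.

For the second claim, let $y_0\in\RR^3$ and take $r=\|y_0\|$. The points $g^{-1}y$ with $g\in S$, $y\in C$ and $\|y-g0\|=r$ belong to $N$, or to the at most two points of $\ax$ of norm $r$. Choose $\phi$ of degree at most $62$ which is $1$ at $y_0$ and $0$ at the other points of this set. Apply \eqref{eq:k1} with $u=1$, compose with $P_C$ and $P_S$, and sum over all classes. The result is $E_{y_0}$.
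\end{proof}

\subsection{Proof of Theorem~\ref{thm:tfn}}
We first treat pairs of clouds which are not both collinear.

\textbf{Separation.} Suppose that the pooled outputs of $\F_{L_0}$ agree on $X$ and $Y$, and apply Lemma~\ref{lem:read}. If $H$ is not large, then $\mu_X=\mu_Y$. Otherwise let $H_0$ be the subgroup of rotations about $\ax$. For $y\in\ax$, the vector $f_y=E_y\mu$ is computable, and $f_y(g)=\mu(gy)$. If $H=H_0$, then \eqref{eq:gram} for $f_y$ and $1_S$ gives $\mu_X(y)=\mu_Y(y)$.

If there is a half-turn $\tau\in H\setminus H_0$, the same identity shows that $\mu(y)+\mu(\tau y)$ agrees on the two clouds. Put $\delta(y)=\mu(y)-\mu(\tau y)$. In each cloud,
\begin{equation}\label{eq:sign}
f_y-f_{\tau y}=\delta(y)\,(1_{H_0}-1_{H\setminus H_0}).
\end{equation}
By \eqref{eq:gram}, $\delta_X(y)\delta_X(y')=\delta_Y(y)\delta_Y(y')$ for all $y,y'\in\ax$, so $\delta_Y=\pm\delta_X$. Hence $\mu_Y=\mu_X$ or $\mu_Y=\mu_X\circ\tau$. In all cases the clouds are congruent.

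\textbf{Pointwise spanning.} Let $Y$ be a copy of $X$, and consider only the values on $X$. Let $\Gamma=H_0$ if we are in the last case above and $\delta_X\ne0$, and let $\Gamma=H$ otherwise. Then $\Gamma$ preserves $\mu_X$, and $1_\Gamma$ is computable, by \eqref{eq:sign} if $\Gamma\neq H$.

The map $\iota_{u_0}$ is injective. So for $e\in\RR^3$, the available operator $\iota_{u_0\otimes e}\iota_{u_0}^+$ sends $\iota_{u_0}f$ to $\iota_{u_0\otimes e}f$ for every $f$. Tensoring the layers of an available operator with the identity of a representation $U$ gives layers of order at most $L_0+\ord U$. After this tensoring, the operator above sends $\iota_{u_0\otimes w}f$ to $\iota_{u_0\otimes e\otimes w}f$ for all $w\in U$. By iterating and taking linear combinations, we compute $\iota_{u_0\otimes w}1_\Gamma$ for every $w\in W_\ell\subseteq(\RR^3)^{\otimes\ell}$ within order $L_0+\ell$.

For a site $y$, we now apply $E_y^*\iota_{u_0}^+$, tensored with the identity of $W_\ell$. This gives the feature
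\begin{equation}\label{eq:orbit}
\sum_{g\in\Gamma}1_{\{gy\}}\otimes R_gw .
\end{equation}
These features span the $\Gamma$-invariant elements of $W_\ell^{\Omega_X}$, which include all features fixed by $G_X$. We do this for each irreducible summand of $W_T$.

\textbf{Collinear clouds.} If each cloud has a single site, both conditions are immediate. Otherwise let $r>0$ be the largest distance in $\Omega$. The set $D$ of endpoints of segments of length $r$ is visible, as in the proof of Lemma~\ref{lem:read}. By \eqref{eq:gram}, both clouds contain such a segment. Move them so that both have endpoints $c$ and $\tau c$, where $\tau$ is a half-turn.

Set $H=\{1,\tau\}$ and $H_0=\{1\}$, let $\ax$ be the line through the endpoints, and identify each of $D_X,D_Y$ with $H$ by $g\mapsto gc$. For $y$ on the segment, $E_y$ is the convolution at distance $\|y-c\|$ followed by $P_D$. So the separation argument applies unchanged.

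A feature fixed by $G_X$ has values fixed by all rotations about $\ax$. For spanning we therefore need \eqref{eq:orbit} only for $w=Y^\ell((c-\tau c)/r)$. The feature $gc\mapsto1_\Gamma(g)R_gw$ is obtained from $1_\Gamma$ by two convolutions at distance $r$, the second with filter $Y^\ell$. Applying $E_y^*$ gives \eqref{eq:orbit}.

\textbf{Approximation.} If $I$ is a pooled output, a constant kernel produces the feature $I(X)1_n$. A network $f$ is linear in its input feature, so feeding it this feature in place of $1_n$ gives $If$. Thus $\F_{L_0+\ell_T}$ contains all the functions in Lemma~\ref{lem:sw}. This proves the first claim.

\textbf{A single separating network.} For a fixed pair $X,Y$, let $\mathcal M_t\subseteq\bigoplus_{\ell\le L_0}W_\ell^\Omega$ be spanned by the features computed in at most $t$ layers. These spaces increase, and $\mathcal M_{t+1}$ is determined by $\mathcal M_t$. So they are constant from $t=2n(L_0+1)^2$ on, this number being a bound on the dimension. Hence every non-congruent pair is separated at that depth.

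Each pooled output $I$ is a polynomial. By Hilbert's basis theorem, finitely many of the polynomials $I(X)-I(Y)$ arising at that depth have the same common zeros as all of them. Running the corresponding networks in parallel proves the second claim. \qed

\section{Proofs for Section~\ref{sec:prod}}\label{app:prod}
By interpolation on $\Omega$, any function of scalar features costs one layer. In particular we can divide by $\mu$. So in a bounded number of layers, each site can sum a feature over the sites of a computed set at a given distance. Using parallel channels, it can also sum over its nearest sites in that set.

We rescale so that the stable set $C$ lies on the unit sphere. Distances are Euclidean. The number of sites of $C$ at a given distance from $a\in C$ is a test, so it does not depend on $a$.

\subsection{Closest pairs on the sphere}
Call a pair $a,b\in C_X$ \emph{exposed} if $\|a-c\|^2+\|b-c\|^2>\|a-b\|^2$ for all other $c\in C_X$. This says that $\langle\cdot,a+b\rangle$ is maximized on $C_X$ exactly at $a$ and $b$. So an exposed pair is an edge of the convex hull. By Euler's formula, \emph{some site lies in at most five exposed pairs}.

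Let $d_1$ be the least distance between distinct sites of $C$. Every pair at distance less than $\sqrt2d_1$ is exposed. The sites at distance $d_1$ from $a$ lie on a circle of radius $\rho<d_1$. Two of them whose azimuths about $a$ differ by $\theta$ are at distance $2\rho\sin(\theta/2)$. Let $\theta_1>\pi/3$ be the angle which corresponds to distance $d_1$. An angle of at most $\pi/2$ corresponds to a distance less than $\sqrt2d_1$.

\begin{Lemma}\label{lem:five}
Suppose that $C$ is stable and each site has five sites at distance $d_1$. Then their azimuths, as unit complex numbers, have the form $\zeta e^{ij\theta_1}$, $|j|\le2$. If these numbers sum to zero, then $\theta_1=2\pi/5$ and $C$ is a regular icosahedron in each cloud that it meets.
\end{Lemma}
\begin{proof}
No distance strictly between $d_1$ and $\sqrt2d_1$ occurs, since every site would then lie in six exposed pairs. So each of the five gaps between consecutive azimuths equals $\theta_1$ or exceeds $\pi/2$. Two gaps of the second kind would make the total exceed $2\pi$. Thus four gaps equal $\theta_1$, and $\pi/3<\theta_1\le2\pi/5$.

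The sum is $\zeta\sin(5\theta_1/2)/\sin(\theta_1/2)$, which vanishes only for $\theta_1=2\pi/5$. In that case five equilateral triangles surround each site, so each component of the graph of closest pairs is an icosahedron. Every point of the sphere is closer than $d_1$ to one of its vertices, so there is only one component in the cloud.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $S_X,S_Y\subseteq\SO$ be the two sets of frames, and let $H=\{h:S_Xh=S_X,\ S_Yh=S_Y\}$. The cosets $F_aH$ divide $C$ into blocks. Suppose that there is more than one block in each cloud. Let $d$ be the least distance between sites in different blocks, and write $a\sim b$ for sites in different blocks at distance $d$.

For a polynomial $\phi$ of degree at most two, the sum of $\phi(F_a^TF_b)$ over all $b\in C$ at distance $d$ from $a$ is a test. To compute it, we sum tensor products of at most two columns of $F_b$ and contract with columns of $F_a$. The part of the sum coming from the block of $a$ does not depend on $a$. Therefore
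\begin{equation}\label{eq:const}
\sum_{b\sim a}\phi(F_a^TF_b)\quad\text{is independent of }a\in C.
\end{equation}
In particular, all sites have the same number $k\ge1$ of neighbors. If $a\sim b$, any third site is at distance at least $d$ from $a$ or from $b$, so the pair is exposed. Hence $k\le5$.

We will show that the set $\{F_a^TF_b:b\sim a\}$ is independent of $a$. Its elements then belong to $H$, which contradicts the definition of $\sim$. For $k=1$ this follows from \eqref{eq:const}, so let $k\ge2$.

The angle $\vartheta$ between neighbors lies in $(0,\pi)$. Let $z_{ab}$ be the azimuth of $b$ in the frame $F_a$. In terms of rotations about the coordinate axes,
\[
F_a^TF_b=R_3(\arg z_{ab})\,R_2(\vartheta)\,R_3(\pi-\arg z_{ba}).
\]
In a unitary eigenbasis of $R_3$, the entries of this matrix other than $\cos\vartheta$ are the monomials $z_{ab}^mz_{ba}^{m'}$, for $|m|,|m'|\le1$ not both zero. Their coefficients have modulus $(1\pm\cos\vartheta)/2$ or $\sin\vartheta/\sqrt2$, so they are nonzero. By \eqref{eq:const}, the numbers
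\[
M_{m,m'}=\sum_{b\sim a}z_{ab}^mz_{ba}^{m'},\qquad|m|,|m'|\le2,
\]
are independent of $a$. Summing over $a$ shows that $M_{m,m'}=M_{m',m}$. Since $k\le5$, the set $Z_a=\{z_{ab}:b\sim a\}$ and the five numbers $M_{m,1}$ determine each $z_{ba}$, by a Vandermonde system. So it suffices to show that $Z_a$ is independent of $a$.

Let $P_a(t)=\prod_{b\sim a}(t-z_{ab})$ and $Q_a(t)=\prod_{b\sim a}(t-z_{ba})$. All these polynomials have the same first two power sums of roots, and hence the same elementary symmetric functions $\sigma_1,\sigma_2$. This settles $k=2$.

Let $3\le k\le5$. Roots of modulus one satisfy $\sigma_{k-j}=\sigma_k\bar\sigma_j$. So all the $P_a$ and $Q_a$ lie in one pencil $P^0+\lambda P^1$, where $\lambda=\sigma_k$ and $0\le\deg P^1<\deg P^0=k$. After division by $\gcd(P^0,P^1)$, the members of the pencil are nonconstant and pairwise coprime. Since $\prod_aP_a=\prod_aQ_a$, each $Q_a$ equals some $P_{a'}$. In particular $Q_a$ has distinct roots.

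\emph{The cases $k=3,4$.} Put $v(z)=(z^m)_{|m|\le2}$, so that $M=\sum_{b\sim a}v(z_{ab})v(z_{ba})^T$. The vectors $v(z_{ba})$ are independent, so the column space of $M$ is $\operatorname{span}v(Z_a)$. Any five distinct vectors $v(z)$ are independent, so this space determines $Z_a$.

\emph{The case $k=5$.} All closest pairs are neighbors, as otherwise every site would lie in six exposed pairs. So $d=d_1$ and Lemma~\ref{lem:five} applies. If $M_{1,0}\ne0$, it determines $\zeta$, and hence $Z_a$.

Otherwise $C_X$ and $C_Y$ are icosahedra, and $P_a=t^5-\lambda_a$. Since $Q_a$ has the same form, all neighbors of $a$ have the same value of $\lambda$. The graph is connected and contains triangles, so $\lambda$ is constant on each cloud. The relative frames are then constant on each cloud separately. So on each icosahedron, the frames are permuted simply transitively by a group of twelve rotations, which must be tetrahedral.

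The threefold axes of this group pass through eight faces, two at each vertex. For such a face $abc$ we have $z_{ba}=z_{ac}$ and $z_{ca}=z_{ab}$. In particular, the two faces at $a$ share no edge. With $\varepsilon=e^{2\pi i/5}$, we can therefore write $Z_a=\{\zeta\varepsilon^j:0\le j\le4\}$ so that $z_{ab}\mapsto z_{ba}$ acts on the exponents as $(1\,2)(3\,4)$. Then
\[
M_{2,-1}=\zeta\,(3+\varepsilon^2+\varepsilon^3).
\]
The second factor is nonzero, so $\zeta$, and with it $Z_a$, is the same in both clouds.
\end{proof}

\subsection{Clouds with frames}
For a site $y\ne0$, put $\hat y=y/\|y\|$ and
\[
Jv=v-\langle\hat y,v\rangle\hat y+i\,\hat y\times v .
\]
We treat complex features as pairs of real ones, and extend $J$ complex linearly. It can be applied to one index of a tensor in a bounded number of layers. Its image is a complex line, on which the rotations about $y$ act with weight $\pm1$. If $\xi$ spans this line and $m\leq\ell$, the projection of $\xi^{\otimes m}\otimes\hat y^{\otimes(\ell-m)}$ to $W_\ell$ is a nonzero vector of weight $\pm m$. So when $\Gamma_y$ is cyclic of order $s$, property (R3) at $y$ follows once we compute a nonzero multiple of $\xi^{\otimes m}$ for every positive multiple $m\le\ell$ of $s$. When $\Gamma_y$ consists of all rotations about $y$, the tensor $\hat y^{\otimes\ell}$ is enough.

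\begin{proof}[Proof of Lemma~\ref{lem:framed}]
Take the sites with given nonzero values of $\|a\|$ and $\|a\times v_a\|$. The vectors $a$ and $a\times v_a$, normalized, together with their cross product, frame this set. Pass to a stable subset $C$. Pooled outputs give $|C_X|=|C_Y|$. By Lemma~\ref{lem:stable}, we may rotate the clouds so that in both of them the frames form the same finite group $\Gamma$. Then $C_X=C_Y=\Gamma e_3$, and the frame at $\gamma e_3$ is $\gamma$.

\emph{Step 1: counting nearest points.} For $y\ne0$, let $N(y)$ be the set of $\gamma\in\Gamma$ such that $\gamma e_3$ is a nearest point of $\Gamma e_3$ to $y$. Let $s=|\Gamma_y|$, and let $y_1,\dots,y_k$ be the points of $\Gamma y$ which have $e_3$ as a nearest point. As $\gamma$ runs over $N(y)$, the point $\gamma^{-1}y$ runs $s$ times over $y_1,\dots,y_k$. So $|N(y)|=ks$.

Take finitely many orbits on the unit sphere, with parameters $k_i,s_i$ such that $k_is_i\ge2$. Join each of their points to its nearest points of $\Gamma e_3$ by shortest arcs. Each arc starts on the boundary of a Voronoi cell and runs through the interior of the cell to its center. So the arcs form a simple planar bipartite graph. It has $|\Gamma|\sum_ik_i$ edges and $|\Gamma|(1+\sum_i1/s_i)$ vertices, and therefore
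\[
\sum_i\Big(k_i-\frac2{s_i}\Big)<2 .
\]
It follows that $k\le3$ for every orbit. It also follows that at most one orbit on the unit sphere has both $k\ge2$ and $ks\ge3$, since each such orbit contributes at least $1$ to the sum.

\emph{Step 2: property (R2).} The columns of $\Sigma=\sum_{\gamma\in N(y)}\gamma$ are vector features at $y$. We claim that the $\Gamma$-invariant scalars $\|y\|$, $|N(y)|$, $\Sigma^Ty$ and $\Sigma^T\Sigma$ determine $\Gamma y$. We may assume that $\|y\|=1$. The vector $\Sigma^Ty/|N(y)|$ is the mean of $y_1,\dots,y_k$. It has norm one exactly when $k=1$, and then it lies in the orbit. If $k\ge2$ and $|N(y)|\ge3$, the orbit is unique by Step~1.

In the remaining case $k=|N(y)|=2$, and we can move $y$ within its orbit so that $N(y)=\{1,\gamma\}$. The matrix $\Sigma^T\Sigma=2I+\gamma+\gamma^{-1}$ determines $\{\gamma,\gamma^{-1}\}$, and replacing $y$ by $\gamma^{-1}y$ exchanges these two. So if $y'$ has the same scalars, we may assume that $N(y')=N(y)$, and then $(I+\gamma^{-1})(y-y')=0$. If $\gamma$ is not a half-turn, this gives $y'=y$. If it is, then $y$ and $y'$ have the same component along its axis. Both are unit vectors in the plane $(e_3-\gamma e_3)^\perp$, which contains the axis. So $y'\in\{y,\gamma y\}$.

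\emph{Step 3: property (R1).} At the site $\gamma e_3$, sum the features $1$ and $x_b$ over the points of the cloud which lie in $\Gamma y$ at distance $\dist(y,\Gamma e_3)$. Expressed in the frame $\gamma$, the result is the tuple of tests
\[
\sum_{j=1}^k\mu(\gamma y_j)\,(1,y_j).
\]
At most three distinct points of a sphere are affinely independent. By stability, $\mu(\gamma y_1)$ therefore depends neither on $\gamma$ nor on the cloud. The multiplicities at the origin agree because both clouds have $n$ points.

\emph{Step 4: property (R3).} If the site $y$ has a unique nearest site $c\in C$, it can copy $F_c$, and products of the columns of $F_c$ span $W_\ell$. Otherwise its nearest sites $c$ make an angle $\vartheta\in(0,\pi)$ with $y$. Let $\xi_c=Jc/\sin\vartheta$, and let $w_c$ be the azimuth of $y$ in the frame $F_c$. A direct calculation gives
\[
JF_c(e_1+ie_2)=-(1+\cos\vartheta)\,w_c\,\xi_c,\qquad JF_c(e_1-ie_2)=(1-\cos\vartheta)\,\bar w_c\,\xi_c .
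\]
Let $v_c$ be one of the three vectors $c$ and $F_c(e_1\pm ie_2)$. Summing $v_c\otimes c^{\otimes(m-1)}$ over the nearest sites and applying $J$ to every index, we obtain $\sum_cw_c^{\,j}\xi_c^{\otimes m}$ for $j=0,\pm1$.

The azimuth $w_c$ takes $k\le3$ values, and its level sets are the $\Gamma_y$-orbits of nearest sites. So a linear combination of the three sums is the sum of $\xi_c^{\otimes m}$ over one such orbit. If $s$ divides $m$, this sum is $s\,\xi_c^{\otimes m}\ne0$, as required.
\end{proof}

\subsection{Clouds without frames}
The configurations which arise in this case are among those classified by \citet{leech}. Stability allows a short direct argument.

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
If all sites are at the origin, take $\Gamma=\SO$. Otherwise let $C$ be a stable set. Pooled outputs give $|C_X|=|C_Y|$. The hypothesis gives the following \emph{balance} property: for every set $A$ that we compute and every site $y\ne0$, the sum of the sites of $A$ at any given distance from $y$ lies in $\RR y$. Below we restart from a new set $C$ at most twice, so the depth stays logarithmic.

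\emph{Case 1: $|C_X|\ge3$.} Each site has $k\le5$ sites at distance $d_1<2$, and by balance their azimuths sum to zero. So $k\ge2$. For $k=2,3$ they are equally spaced, and the same holds for $k=5$ by Lemma~\ref{lem:five}.

For $k=4$ they form two opposite pairs. The smaller gap is at most $\pi/2$, so it yields a distance less than both $\sqrt2d_1$ and $2$. If this distance were not $d_1$, the bound on exposed pairs would leave each site exactly one site at that distance, contrary to balance. So the gaps are $\theta_1,\pi-\theta_1,\theta_1,\pi-\theta_1$, and each gap $\theta_1$ belongs to an equilateral triangle.

Draw the closest pairs as shortest arcs. These arcs do not cross. For $k=2$, each component is a regular polygon on a great circle. For $k\ge3$, each component tiles the sphere by regular polygons, which are all congruent or alternate with triangles around each vertex. So it is a Platonic solid, a cuboctahedron or an icosidodecahedron. Two such components would cross, so each cloud has one. It is determined by $k$ and $d_1$. Rotate the clouds so that $C_X=C_Y$, and let $\Gamma$ be the rotation group of this set. We regard a polygon as having two faces, centered at its two unit normals.

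The nearest sites of $C$ to a site $y\neq0$ form a vertex, an edge or a face. By balance, $\hat y$ is the spherical center of that vertex, edge or face. Edges are excluded for the cuboctahedron and the icosidodecahedron, because there the third vertex of the triangle on the edge is the unique second nearest site. So $\|y\|$ and the number of nearest sites determine the orbit $\Gamma y$. This is (R2).

For (R1), fix such an orbit $O$ and $j\ge1$, and let $A$ be the set of sites in $O$ of multiplicity $j$. The points of $O$ nearest to $c\in C$ form a single point on the ray through $c$, or a regular $|\Gamma_c|$-gon around the line through $c$. Here $2\le|\Gamma_c|\le5$. The number of them which belong to $A$ is a test, so it is independent of $c$. In the second situation their azimuths sum to zero. If $|\Gamma_c|$ is prime, none or all of them therefore belong to $A$. So $A$ is empty in both clouds or equals $O$ in both, with one possible exception.

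The exception is that $C$ is an octahedron and $A$ selects two opposite edges, or two opposite faces, at every vertex. For edges, we would have six edges forming a union of equatorial squares, which is impossible. For faces, $A$ is a regular tetrahedron in each cloud. We then restart with a stable subset of $A$, which is not an octahedron.

For (R3), let $s=|\Gamma_y|$, and consider the sites of $C$ nearest to $y$ among those off the line $\RR y$. They form a regular $s$-gon around this line, except at a vertex of the cuboctahedron or the icosidodecahedron. There $s=2$, and they form a rectangle which is not a square. In both situations $\sum_c(Jc)^{\otimes s}\ne0$. If $s\leq\ell$, its tensor powers give the required tensors.

\emph{Case 2: $|C_X|\le2$.} By balance, $C_X$ is $\{c\}$ or $\{\pm c\}$. Rotate so that $C_Y=C_X$. If $C_X=\{c\}$, balance puts all sites on $\RR c$. The feature $\langle y,c\rangle$ identifies each site, so pooled outputs give $\mu_X=\mu_Y$. The group of rotations about $c$ resolves the pair.

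If $C_X=\{\pm c\}$, balance puts all sites in $\RR c\cup c^\perp$. Suppose first that they all lie on $\RR c$. For each $t>0$, the map $a\mapsto\mu(ta)$ on $C$ is a test. So $\mu_X=\mu_Y$, and this function is even. The group of rotations preserving the line resolves the pair.

Otherwise we restart with a stable set $C'$ of nonzero sites in $c^\perp$. If it has at least three sites in each cloud, it is a polygon and Case~1 applies. It cannot be a single site, by balance at $c$. So we may assume that it is $\{\pm c'\}$ in both clouds. All sites then lie on the three axes spanned by $c$, $c'$ and $c\times c'$. The distances to $C$ and $C'$ show on which axis a site lies. Balance at $c$ or $c'$ gives $\mu(y)=\mu(-y)$, and pooled outputs then give $\mu_X=\mu_Y$. So (R1) and (R2) hold for the group generated by the half-turns about these axes. Property (R3) follows by summing $(Jb)^{\otimes2}$ over $b\in C$ or $b\in C'$, whichever pair is orthogonal to $y$.
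\end{proof}

\subsection{Proof of Theorem~\ref{thm:prod}}
By Lemmas~\ref{lem:framed} and~\ref{lem:balanced}, any pair with equal shallow pooled outputs is resolved by some group $\Gamma$. So (R1) gives separation.

For pointwise spanning, take $Y=X$. Every network output on $X$ is $\Gamma$-invariant. By (R2) and (R3), we obtain all $\Gamma$-invariant features supported on one orbit of nonzero sites. In particular, for a $\Gamma$-fixed vector $w\in W_\ell$ we obtain the feature equal to $w$ on such an orbit. Averaging it over the orbit and masking puts $w$ at the origin, if the origin is a site. If the origin is the only site, constants suffice. Thus we obtain all $\Gamma$-invariant features, which include those fixed by $G_X$.

Finally, a function $\sum_kp_k(I_1,\dots,I_m)f_k$ is computed from shallow networks by a bounded number of further layers. We pool with a constant kernel, apply the polynomials $p_k$, and multiply. The theorem now follows from Lemma~\ref{lem:sw}. \qed

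\end{document}
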